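\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{\LARGE \bf Load Curtailment When End-Users Game the Learner:\\
Smoothing Selects a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

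\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
An operator that learns curtailment incentives by probing its end-users relies on their answers.
We determine the outcome when every user may imitate any collection of capacity-limited devices, and the operator computes the partially smoothed stationary point targeted by bilevel zeroth-order learning (Bi-ZOL).
For every sufficiently small smoothing radius, this game has a unique pure equilibrium outcome, which does not depend on the radius.
All users report linear responses, so no saturation is visible to the operator.
The operator keeps at least $1/2$ of the first-best surplus, and no deterministic protocol guarantees more.
Welfare is at least $3/4$ of the first best, a bound that fails when users are truthful.
These results hold for any number of heterogeneous users on any resistive network.
They depend on the smoothing: against an exact optimizer, there can be a continuum of equilibria, and no positive fraction of the surplus is guaranteed.
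\end{abstract}

\section{Introduction}
A System Operator (SO) that pays for load curtailment seldom knows the discomfort or the device limits of its end-users.
Several recent methods therefore tune the incentives from observed responses \cite{Lechowicz2024,Cianchi2026,JDB2026}.
In the model of Jiang, D\"orfler, and Bolognani \cite{JDB2026}, devices saturate, which makes the nodal responses piecewise affine.
Their Bi-ZOL algorithm, developed further in \cite{JB2026}, handles the kinks by averaging the slope of the response over a small radius $\delta$.

To avoid moving physical loads at every probe, \cite[Remark~3]{JDB2026} proposes to run the iterations as a digital exchange with home energy management systems.
Only the last answer is then delivered, and all other answers are free to give.
Yet these answers determine the estimated slope, and through it the price.
This paper asks which incentives the SO ends up paying when each user chooses its answers in its own interest.

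Imitating a false type to mislead a learning leader has been studied in Stackelberg games \cite{Gan2019} and in auctions \cite{TangZeng2018}.
The closest model is that of Dawkins, Han, and Xu \cite{Dawkins2021}, from which we take the idea that a follower commits to a fictitious response.
They consider one buyer, who can drive the profit of an exactly optimizing seller to zero.
Strategic messages in demand response have also been treated as a communication game \cite{Munif2026}.

With many users, the reports compete as supply functions.
Such games typically have a continuum of equilibria \cite{Wilson1979,KM1989}.
Known ways to narrow it down include demand uncertainty with a wide support \cite{KM1989} and letting the auctioneer adjust the quantity after the bids \cite{BackZender2001,McAdams2007}.
Work on electricity markets often \emph{imposes} a one-parameter family of bids, on a single bus \cite{JT2011,LCD2015} or under line limits \cite{Xiao2015,LinBitar2016}.
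Demand is inelastic in these four papers, and their efficiency bounds depend on market data.

In our game, users may report arbitrary curves from the device model of \cite{JDB2026}, and demand is deterministic.
We show that an arbitrarily small smoothing radius forces every user to report a line, and that the resulting equilibrium outcome is unique.
Linear bidding is thus derived rather than assumed.
We then prove the tight guarantees $1/2$ for the SO and $3/4$ for welfare.
These are the familiar constants of a linear monopoly (see \cite{AR2003} for surplus bounds under concavity), and here they hold for every population and every resistive network.
Finally, we compare the learner with protocols designed for strategic users.
Optimal prior-free procurement from a single seller was studied by Bergemann, Heumann, and Morris \cite{BHM2023,BHM2025}.
By their criterion, the learner turns out to be optimal in our model, although it takes every answer at face value.

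Section~\ref{sec:problem} defines the game.
Section~\ref{sec:solution} states the equilibrium and its guarantees.
Section~\ref{sec:examples} works through examples, including the tight ones, and Section~\ref{sec:conclusion} lists the limits of the analysis.
The longer proofs are in the Appendix.

\section{Problem: Load Curtailment with Strategic Answers}
\label{sec:problem}
We use the model of \cite{JDB2026} with a more general penalty, which can include network losses.
Inequalities between vectors are entrywise, and $t^+\coloneqq\max\{t,0\}$.

\subsection{SO's problem (leader)}
There are $N\ge2$ nodes, grouped into zones.
Each of finitely many users $u$ is connected to a node $i(u)$ in a zone $z(u)$.
A node may have no users.
We write $\be_u$ for the unit vector of zone $z(u)$.
If a vector is indexed by zones, a node or user subscript denotes the entry of its zone.

The SO chooses nodal incentives $\bl\in\Lambda\coloneqq[0,\bar\lambda]^N$.
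Let $q_u$ be the curtailment of user $u$, let $\mathbf R$ collect the nodal totals, and let $\bQ\coloneqq\sum_u q_u\be_u$ collect the zonal totals.
Given the zonal excess loads $\bd$, the SO's cost is
\begin{equation}
\label{eq:cost}
\varphi\coloneqq\bl^\top\mathbf R+(\bd-\bQ)^\top\bH(\bd-\bQ),
\quad \bH\coloneqq\bY^{-1}.
\end{equation}

\begin{assumption}
\label{ass:network}
The matrix $\bY$ is symmetric, positive definite, and irreducible, with nonpositive off-diagonal entries and $\bY\mathbf 1\ge0$.
Moreover, $\bd>0$ and $\bar\lambda>\max_z(\bH\bd)_z$.
\end{assumption}

This assumption is in force throughout.
The cost in \cite{JDB2026} is the case of one zone, with $\bH=\rho$ and $d=\mathbf 1^\top\mathbf P^{\mathrm b}-P^{\mathrm{target}}$.
More generally, take the conductance Laplacian of any connected network and add $1/\rho$ to the diagonal entry of the substation.
With this $\bY$, the penalty is $\rho$ times the squared total mismatch, plus the ohmic loss of serving the zonal mismatches from the substation.

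The value of a curtailment is the avoided penalty
\begin{equation*}
V(\bQ)\coloneqq 2\bd^\top\bH\bQ-\bQ^\top\bH\bQ .
\end{equation*}
Its gradient is $2\by$, where
\begin{equation}
\label{eq:y}
\by\coloneqq\bH(\bd-\bQ),\quad\text{that is,}\quad \bY\by+\bQ=\bd .
\end{equation}

\subsection{End-users' problem (followers)}
A device that curtails $r\in[0,C]$ causes discomfort $r^2/(2\alpha)$.
At incentive $t$, its best curtailment is $\alpha\min\{t^+,b\}$ with $b=C/\alpha$.
Accordingly, a \emph{curve} is a finite, possibly empty, sum
\begin{equation}
\label{eq:curve}
B(t)=\sum_k\alpha_k\min\{t^+,b_k\},\quad \alpha_k>0,\ b_k\in(0,\infty].
\end{equation}
The value $b_k=\infty$ is a convenience, since the SO cannot distinguish it from $\bar\lambda+\delta$.

User $u$ has a nonzero true curve $S_u$ with finite capacities and initial slope $L_u$.
Let $c_u(q)$ be the least discomfort with which its devices deliver $q$, and $c_u(q)=\infty$ if they cannot.
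The function $c_u$ is convex, and $S_u(p)$ is the unique maximizer of $pq-c_u(q)$.
Hence $q=S_u(p)$ if and only if $p\in\partial c_u(q)$, and the maximum equals $\pi_u(p)\coloneqq\int_0^pS_u$.

\begin{lemma}
\label{lem:concave}
The ratio $S_u(p)/p$ is nonincreasing for $p>0$ and is at most $L_u$.
For $p\ge0$,
\begin{equation*}
c_u(S_u(p))\le\tfrac12pS_u(p),\qquad \pi_u(2p)\le2pS_u(p).
\end{equation*}
\end{lemma}
\begin{proof}
The curve $S_u$ is concave on $[0,\infty)$ and vanishes at $0$, which gives the first claim.
It lies above its chord on $[0,p]$, so $\pi_u(p)\ge pS_u(p)/2$, and $c_u(S_u(p))=pS_u(p)-\pi_u(p)$.
The last claim is Jensen's inequality on $[0,2p]$.
\end{proof}

\subsection{Game Formulation}
Each user chooses a curve $B_u$, its \emph{report}, and answers every probe according to it.
The SO sees the nodal responses $R_i\coloneqq\sum_{u:i(u)=i}B_u$.
A node with $R_i\equiv0$ is called \emph{silent}. Its incentive has no effect and is ignored.

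Bi-ZOL smooths the response over a ball of radius $\delta$ in $\mathbb R^N$.
Let $\xi$ be one coordinate of a uniform point of this ball, centered at $0$.
The smoothed slope of a curve $B$ is
\begin{equation*}
\sigma_B(t)\coloneqq\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,[B(t+\xi)].
\end{equation*}
With $\sigma_i\coloneqq\sigma_{R_i}$, the approximate hypergradient of \cite{JDB2026} has the entries
\begin{equation}
\label{eq:hyper}
G_i(\bl)=R_i(\lambda_i)+\sigma_i(\lambda_i)(\lambda_i-2y_i).
\end{equation}

\begin{definition}
A point $\bl\in\Lambda$ is $\delta$-stationary if $\langle\bl'-\bl,\mathbf G(\bl)\rangle\ge0$ for all $\bl'\in\Lambda$.
\end{definition}

This is the $(\delta,\epsilon)$-Frank--Wolfe stationary point of \cite{JDB2026,JB2026} with $\epsilon=0$.

\begin{proposition}
\label{prop:outcome}
For all reports and all $\delta>0$, there is exactly one $\delta$-stationary point.
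It satisfies $\by>0$ and, at every node that is not silent,
\begin{equation}
\label{eq:foc}
0<\lambda_i\le y_i,\qquad \lambda_i+\frac{R_i(\lambda_i)}{\sigma_i(\lambda_i)}=2y_i .
\end{equation}
\end{proposition}

Since $\mathbf G$ is continuous and $\Lambda$ is compact, every method that drives the Frank--Wolfe gap to zero approaches this point.
We take it as the SO's decision.
User $u$ must then deliver $q_u=B_u(\lambda_{i(u)})$, and its payoff is $\lambda_{i(u)}q_u-c_u(q_u)$.
An \emph{equilibrium} is a profile of reports in which no user gains by switching to another curve.

We evaluate an outcome by the SO's \emph{saving} $\Gamma$ and by the \emph{welfare} $W$:
\begin{equation*}
\Gamma\coloneqq V(\bQ)-\text{payments},\quad
W\coloneqq V(\bQ)-\sum_uc_u(q_u).
\end{equation*}
The first-best surplus $W^\star$ is the maximum of $W$ over all curtailments.
The truthful optimum $\Gamma^\star$ is the maximum of $\Gamma$ over $\Lambda$ when $B_u=S_u$ for all $u$.
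It is the saving at the global solution of the bilevel problem in \cite{JDB2026}.
Truthful users have nonnegative payoffs, so $\Gamma^\star\le W^\star$.

\section{Solution: The Equilibrium and Its Guarantees}
\label{sec:solution}
By \eqref{eq:foc}, the SO pays more at a node whose response looks steeper.
Among all curves through a given point, the line through the origin has the largest smoothed slope.
A user who reveals a kink can therefore obtain a higher price for the same curtailment by hiding it.
This section describes where that leads.

\subsection{Existence and Uniqueness}
We need the radius to be small compared with the prices.

\begin{assumption}
\label{ass:radius}
We have $\delta>0$ and, in every zone $z$,
$Y_{zz}\delta+\sum_{u:z(u)=z}S_u(\delta)\le d_z$.
\end{assumption}

This holds for all sufficiently small $\delta$.
For a vector of slopes $\ba\ge0$, define
\begin{equation}
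\label{eq:theta}
\bM_u\coloneqq\bY+\sum_{v\ne u}a_v\be_v\be_v^\top,
\qquad \theta_u\coloneqq\be_u^\top\bM_u^{-1}\be_u .
\end{equation}
If the other users report lines with these slopes, $\theta_u$ is the rate at which $y_u$ falls as $u$ curtails more.

\begin{theorem}
\label{thm:equilibrium}
Under Assumptions~\ref{ass:network} and~\ref{ass:radius}, the following hold.
\begin{enumerate}
\item (\emph{Uniqueness}) Exactly one vector $\ba>0$ satisfies
\begin{subequations}
\label{eq:system}
\begin{align}
&q_u=a_uy_u\quad\forall u,\qquad \bY\by+\bQ=\bd, \label{eq:sysa}\\
&q_u=S_u(y_u-\theta_uq_u)\quad\forall u. \label{eq:sysb}
\end{align}
\end{subequations}
\item (\emph{Existence}) The reports $B_u(t)=a_ut^+$ form an equilibrium.
\item (\emph{Characterization}) In every equilibrium, $\lambda_{i(u)}=y_u$ and $B_u(t)=a_ut$ on $[0,y_u+\delta]$ for every $u$, where $\ba$ and $\by$ solve \eqref{eq:system}.
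\end{enumerate}
\end{theorem}

Thus every user is paid half of the marginal value of its curtailment.
The outcome depends neither on $\delta$ nor on how a zone is split into nodes.

\begin{remark}
In the model of \cite{JDB2026}, all nodal incentives collapse to a single price $y$.
Here $\theta_u=y/(d-q_u)$, and \eqref{eq:system} reads
\begin{equation}
\label{eq:onezone}
y=\rho\Big(d-\sum_uq_u\Big),\quad q_u=S_u\Big(y\,\frac{d-2q_u}{d-q_u}\Big).
\end{equation}
The second equation has the form of the equilibrium condition in \cite{LCD2015}, where linear bids are a market rule.
Fixed-point equations for price impacts such as $\theta_u$ also appear in \cite{MR2017}, for quadratic utilities.
Our uniqueness proof uses a maximum principle, which accommodates saturation.
\end{remark}

\subsection{Performance Guarantees}

\begin{theorem}
\label{thm:guarantee}
Under Assumptions~\ref{ass:network} and~\ref{ass:radius}, the equilibrium satisfies
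\begin{equation}
\label{eq:guarantee}
\Gamma\ \ge\ \tfrac12W^\star\ \ge\ \tfrac12\Gamma^\star,
\qquad W\ \ge\ \tfrac34W^\star .
\end{equation}
The bounds on $\Gamma/W^\star$, $\Gamma/\Gamma^\star$, and $W/W^\star$ are all tight, already for one zone.
\end{theorem}

The SO could instead commit to a procedure that anticipates manipulation.
A \emph{protocol} is any deterministic rule that maps the users' strategies to curtailments and payments.
It may depend on $\bY$ and $\bd$ but not on the true curves, and it must let each user opt out with zero curtailment and zero payment.
It \emph{guarantees} an inequality if, for all true curves, some pure equilibrium satisfies that inequality.

\begin{theorem}
\label{thm:protocol}
\leavevmode
\begin{enumerate}
\item No protocol guarantees $\Gamma\ge\beta W^\star$ with $\beta>1/2$.
\item The largest $\beta$ for which a protocol guarantees $\Gamma\ge\beta\Gamma^\star$ is $3/4$.
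It is attained in dominant strategies on every network.
\end{enumerate}
Both impossibility statements hold already for one user.
\end{theorem}

Against the benchmark $W^\star$, the learner is therefore worst-case optimal.
Against $\Gamma^\star$, commitment raises the guarantee from $1/2$ to exactly $3/4$.

\begin{remark}
Part~1 adapts the scale-invariance argument of \cite{BHM2023,BHM2025}, and we include its proof because Part~2 builds on it.
The protocol in Part~2 is a constant-share rule in the sense of \cite{BHM2025}, extended to many users by Clarke payments \cite{Clarke1971}.
\end{remark}

\subsection{The Role of Smoothing}
Smoothing was introduced in \cite{JDB2026} to make a gradient method applicable.
Here it also selects the equilibrium, much as smoothing does in Nash's demand game \cite{Nash1953}.
Without it, the indeterminacy of \cite{Wilson1979,KM1989} returns and the guarantees are lost.

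\begin{proposition}
\label{prop:exact}
Suppose that the SO picks a global minimizer of \eqref{eq:cost} for the reported curves.
Take one zone with $\rho=d=1$ and $\bar\lambda=2$.
Place $n\ge9$ users at each node, with $S_u(t)=\alpha\min\{t^+,2\}$ and $\alpha=1/(nN)$.
Then every $\mathbf t\in[\frac4{n-1},\frac12]^N$ is the incentive vector of an equilibrium.
At the smallest one, $\Gamma\le W\le\frac{12}{n-1}W^\star$.
\end{proposition}
\begin{proof}
Let the users at node $i$ report $\alpha\min\{t^+,t_i\}$.
Exceeding $t_i$ only adds payments.
For $\bl\le\mathbf t$, the SO's cost is $\frac1N\sum_i\lambda_i^2+(1-\frac1N\sum_i\lambda_i)^2$.
It is strictly convex and has a nonpositive gradient at $\mathbf t$.
Hence the SO picks $\mathbf t$, and a user at node $i$ earns $\pi_u(t_i)$.

Let this user deviate and obtain incentive $\lambda_i$ and curtailment $q$.
If $\lambda_i\le t_i$, its payoff is at most $\pi_u(t_i)$.
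Otherwise, the other reports at the node are flat near $\lambda_i$, so the left slope $s$ of $R_i$ at $\lambda_i$ is at most $q/\lambda_i$ by concavity.
The left derivative of the SO's cost must be nonpositive, and $y\le1$, so
\begin{equation*}
4\alpha\le(n-1)\alpha t_i\le R_i(\lambda_i)\le s(2y-\lambda_i)\le 2q/\lambda_i .
\end{equation*}
Thus $q\ge2\alpha\lambda_i$, and the payoff is at most $\lambda_iq-q^2/(2\alpha)\le0$.

Finally, $W^\star=\max_Q(2Q-\frac32Q^2)=\frac23$, while the smallest $\mathbf t$ gives $W\le2Q=8/(n-1)$.
\end{proof}

\begin{remark}
\label{rem:activation}
Concavity of the reports is also needed.
Suppose that users may claim activation costs, as in \cite[Remark~1]{JDB2026}.
Take $\rho=d=1$, $\bar\lambda=2$, and one user with $S(t)=\min\{t^+,C\}$, where $C\le1/2$.
Against the report $(t-2+4C)^+$, the best incentive is $2-3C$, which is also $\delta$-stationary for $\delta\le C$.
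The SO buys $C$ and saves $2C^2$, a vanishing fraction of $W^\star=2C-\frac32C^2$.
This is the effect found in \cite{Dawkins2021}.
An SO that sees individual answers can exclude it by rejecting answers that fit no curve of the form \eqref{eq:curve}.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}
All examples have one zone, $\rho=d=1$, $\bar\lambda=2$, and a radius satisfying Assumption~\ref{ass:radius}.
They are solved analytically.
In equilibrium, $y=1-Q$, and hence $\Gamma=Q$.

\subsection{A Two-Node Instance}
Place one user at each of two nodes, with $S_1(t)=\min\{2t^+,\frac14\}$ and $S_2(t)=\min\{\frac34t^+,1\}$.
Then $y=\frac12$ and $q_1=q_2=\frac14$ solve \eqref{eq:onezone}.
Both users report the line $t/2$, so the SO cannot tell them apart.
Table~\ref{tab:example} compares the outcomes.
With truthful users, the SO exploits the early saturation at node~1 and pays only $\frac18$ there.
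In equilibrium it pays four times as much for the same curtailment.

\begin{table}[htb]
\centering
\caption{Outcomes of the two-node instance}
\label{tab:example}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
 & $(\lambda_1,\lambda_2)$ & $(q_1,q_2)$ & $\Gamma$ & $W$\\
\hline
Truthful optimum & $(\frac18,\frac37)$ & $(\frac14,\frac9{28})$ & $0.647$ & $0.732$\\
Equilibrium & $(\frac12,\frac12)$ & $(\frac14,\frac14)$ & $0.500$ & $0.693$\\
First best & -- & $(\frac14,\frac9{20})$ & -- & $0.759$\\
\hline
\end{tabular}
\end{table}

\subsection{Extremal Instances}
\label{subsec:tight}
\emph{Tightness against $W^\star$.}
Take one user with $S(t)=\min\{\alpha t^+,1\}$.
Equation \eqref{eq:onezone} gives $q=\alpha/(1+2\alpha)$.
The welfare of a curtailment $x\le1$ is $2x-x^2/(2q)$.
Thus $W^\star=2q$, $\Gamma=q$, and $W=\frac32q$, for every $\alpha$.

\emph{Tightness against $\Gamma^\star$.}
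Take $n$ users with $S_u(t)=\min\{t^+,C/n\}$ and $C\le\frac13$.
Since $\theta_u\le1$, full curtailment solves \eqref{eq:system}, so $\Gamma=C$.
Truthful users would deliver the same amount at price $C/n$, so $\Gamma^\star\ge2C-2C^2$.
Hence $\Gamma/\Gamma^\star\to\frac12$ as $C\to0$, uniformly in $n$.
In particular, a large population does not remove the effect of manipulation.

\emph{Manipulation can raise welfare.}
Take one user with $S(t)=\min\{t^+,\epsilon\}+\frac\epsilon2\min\{t^+,2\}$, and let $\epsilon\to0$.
Then $W^\star\sim\pi(2)\sim3\epsilon$.
With a truthful user, the SO's cost decreases for $t<\epsilon$ and increases for $t>\epsilon$, which gives $W\sim2\epsilon$.
In equilibrium, $y-\theta q\to1$, so $q\sim\frac32\epsilon$, $c(q)\sim\frac14\epsilon$, and $W\sim\frac{11}4\epsilon$.
Manipulation raises $W/W^\star$ from $\frac23$ to $\frac{11}{12}$.
The bound $\frac34$ therefore fails for truthful users.

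\section{Conclusion}
\label{sec:conclusion}
When end-users choose their answers strategically, a smoothed learner sees linear responses and pays half of the marginal value at every node.
The outcome is unique, and the SO's worst-case share of the first-best surplus equals that of the best deterministic protocol.
The guarantee requires both a positive smoothing radius and concave reports.

Our analysis concerns exact pure equilibria, users who commit to one curve, and an SO that reaches its stationary point.
It does not cover approximate or mixed equilibria, or finite runs of Bi-ZOL.
Whether adaptive users converge to the equilibrium is open, as is the case of hard voltage or line limits.

\appendix
The density of $\xi$ is $g(s)\propto((\delta^2-s^2)^+)^{(N-1)/2}$.
It is even, nonincreasing in $|s|$, and positive exactly on $(-\delta,\delta)$.
It is continuous because $N\ge2$.
For $t\ge0$, let
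\begin{equation*}
\kappa(t)\coloneqq\mathbb P(t+\xi>0),\qquad m_0(t)\coloneqq t+t/\kappa(t).
\end{equation*}
Then $m_0$ is continuously differentiable, $m_0(t)\ge2t$, and $m_0(t)=2t$ for $t\ge\delta$.

\subsection{Properties of the Smoothed Slope}

\begin{lemma}
\label{lem:slope}
Let $B$ be a nonzero curve, and let $b^\ast\coloneqq\max_kb_k$.
\begin{enumerate}
\item For $t>0$, we have $\sigma_B(t)\le\kappa(t)B(t)/t$, with equality if and only if $b_k\ge t+\delta$ for all $k$.
\item The set $\{t\ge0:\sigma_B(t)>0\}$ is $[0,b^\ast+\delta)$, and $B/\sigma_B$ is nondecreasing on it.
The map $m_B(t)\coloneqq t+B(t)/\sigma_B(t)$ is a continuous increasing bijection from this set onto $[0,\infty)$, and $m_B\ge m_0$.
\end{enumerate}
In particular, taking $B(t)=t^+$ shows that $m_0'\ge1$.
\end{lemma}
\begin{proof}
We have $\sigma_B(t)=\sum_k\alpha_k\int_0^{b_k}g(s-t)\,\mathrm ds$ and $\kappa(t)=\int_0^\infty g(s-t)\,\mathrm ds$.

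For Part~1, it suffices to treat one term, with $\alpha=1$.
If $b\ge t$, then $B(t)/t=1$ and $\sigma_B(t)\le\kappa(t)$, with equality exactly when $b\ge t+\delta$.
If $b<t$, we use that $g(s-t)$ is nondecreasing for $s\in[0,t]$ to get
\begin{equation*}
\sigma_B(t)\le\frac bt\int_0^tg(s-t)\,\mathrm ds<\frac bt\,\kappa(t).
\end{equation*}

For Part~2, the positivity set follows from the formula for $\sigma_B$.
Let $t>0$ differ from all $b_k$. In
\begin{equation*}
\sigma_B'(t)=\sum_k\alpha_k\big(g(t)-g(b_k-t)\big),
\end{equation*}
the terms with $b_k<t$ are nonpositive, so $\sigma_B'(t)\le g(t)B'(t)$.
Moreover,
\begin{equation*}
\sigma_B(t)\ge\int_0^tB'(s)g(s-t)\,\mathrm ds\ge g(t)B(t).
\end{equation*}
Hence $B\sigma_B'\le gBB'\le\sigma_BB'$, and the continuous function $B/\sigma_B$ is nondecreasing.
We have $m_B(0)=0$.
At the right end of its domain, $m_B\to\infty$, because either $\sigma_B\to0$ or $t\to\infty$.
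The bound $m_B\ge m_0$ is Part~1.
\end{proof}

\subsection{Properties of the Network}
We use the standard discrete maximum principle.

\begin{lemma}
\label{lem:max}
Let $\bM$ be the sum of $\bY$ and a nonnegative diagonal matrix.
If every zone $z$ satisfies $x_z\ge0$ or $(\bM\bx)_z\ge0$, then $\bx\ge0$.
All entries of $\bM^{-1}$ are positive.
\end{lemma}
\begin{proof}
Write $\bx=\bx^+-\bx^-$.
The hypothesis and the signs of the off-diagonal entries give
$0\le(\bx^-)^\top\bM\bx\le-(\bx^-)^\top\bM\bx^-$, so $\bx^-=0$.
In particular, each column $\bw$ of $\bM^{-1}$ is nonnegative.
If $w_z=0$, then $(\bM\bw)_z\ge0$ forces $\bw$ to vanish at all neighbors of $z$.
Irreducibility would then give $\bw=0$, which is impossible.
\end{proof}

For $\ba\ge0$ and $v\ne u$, define
\begin{equation*}
\bw^u\coloneqq\bM_u^{-1}\be_u,\quad
y_u^0\coloneqq\bd^\top\bw^u,\quad
P_{uv}\coloneqq a_vw^u_v .
\end{equation*}
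By Lemma~\ref{lem:max}, $\bw^u>0$ and $y_u^0>0$.
Note that $w^u_u=\theta_u$.
Equation \eqref{eq:sysa} determines $\by>0$ and the $q_u$ from $\ba$.

\begin{lemma}
\label{lem:network}
Let $\ba\ge0$, and let \eqref{eq:sysa} hold. For every $u$:
\begin{enumerate}
\item $y_u=y_u^0-\theta_uq_u$.
\item $\sum_{v\ne u}P_{uv}<1$.
\item If $y_u\ge\theta_uq_u$, then $q_u\bw^u\le\by$, and hence $P_{uv}q_u\le q_v$ for all $v\ne u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bM_u\by=\bd-q_u\be_u$.
Multiplying by $(\bw^u)^\top$ gives Part~1.
For Part~2,
\begin{equation*}
1=\mathbf 1^\top\bM_u\bw^u=(\bY\mathbf 1)^\top\bw^u+\sum_{v\ne u}P_{uv},
\end{equation*}
and $\bY\mathbf 1$ is nonnegative and nonzero.
For Part~3, let $\bx=\by-q_u\bw^u$.
Then $x_{z(u)}\ge0$, and $(\bM_u\bx)_z=d_z>0$ for $z\ne z(u)$.
Lemma~\ref{lem:max} gives $\bx\ge0$.
\end{proof}

We also record a consequence of Assumption~\ref{ass:radius}.
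If $\by\ge0$ and $\bY\by+\bQ=\bd$, then $Q_z\ge d_z-Y_{zz}y_z$, and therefore
\begin{equation}
\label{eq:floor}
y_z<\delta\ \Longrightarrow\ Q_z>\sum_{u:z(u)=z}S_u(\delta).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:outcome}}
\begin{proof}
Discard the silent nodes and write $m_i\coloneqq m_{R_i}$.
Define $\boldsymbol\Phi$ by
\begin{equation*}
\Phi_z(\by)\coloneqq\sum_{i\text{ in zone }z}R_i\big(m_i^{-1}(2y_z^+)\big).
\end{equation*}
By Lemma~\ref{lem:slope}, $\Phi_z$ is a continuous nondecreasing function of $y_z$.
The left side of
\begin{equation}
\label{eq:Phi}
\bY\by+\boldsymbol\Phi(\by)=\bd
\end{equation}
is thus the gradient of a strongly convex function.
So \eqref{eq:Phi} has a unique solution for any right side, and the solution depends continuously on that side.

We use the following fact twice: if \eqref{eq:y} holds and $Q_z=0$ whenever $y_z\le0$, then $\by>0$.
Indeed, $(\bY\by)_z=d_z>0$ in those zones, so $\by\ge0$ by Lemma~\ref{lem:max}.
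Then $y_z=0$ would give $(\bY\by)_z\le0$, a contradiction.

Let $\by$ solve \eqref{eq:Phi}.
By this fact, $\by>0$.
The incentives $\lambda_i=m_i^{-1}(2y_i)$ satisfy $0<\lambda_i\le y_i\le(\bH\bd)_i<\bar\lambda$ and $G_i=0$.
They are therefore $\delta$-stationary and satisfy \eqref{eq:foc}.

Conversely, let $\bl$ be $\delta$-stationary.
If $\lambda_i>0$, then $G_i\le0$ and $R_i(\lambda_i)>0$.
This forces $\sigma_i(\lambda_i)>0$ and $2\lambda_i\le m_i(\lambda_i)\le2y_i$.
Hence $\lambda_i<\bar\lambda$, and $Q_z=0$ whenever $y_z\le0$, so $\by>0$.
Now $\lambda_i=0$ would give $G_i=-2\sigma_i(0)y_i<0$, contradicting stationarity.
All incentives are thus interior, so $m_i(\lambda_i)=2y_i$ and $\by$ solves \eqref{eq:Phi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equilibrium}}
\begin{proof}
Steps 1 and 2 show that every equilibrium leads to \eqref{eq:system}.
Steps 3 and 4 show that this system has exactly one solution.
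Step 5 shows that the solution is an equilibrium.

\textbf{Step 1: Equilibrium reports are linear.}
Fix an equilibrium.
By Proposition~\ref{prop:outcome}, a truthful report yields a positive incentive and hence a positive payoff.
So all equilibrium payoffs are positive, and $q_u>0$ and $c_u(q_u)<\infty$ for all $u$.

Suppose that the report of a user $u$ at node $i$ has some $b_k<\lambda_i+\delta$.
Let $R^-\coloneqq R_i-B_u$. For $t\ge\lambda_i$, set
\begin{equation*}
F(t)\coloneqq t+\frac{R^-(t)+q_u}{\sigma_{R^-}(t)+\kappa(t)q_u/t}.
\end{equation*}
This is the value that $m_i(t)$ would take if $u$ reported the line of slope $q_u/t$.
Let $\boldsymbol\Phi^-$ be $\boldsymbol\Phi$ without node $i$, and let $\by(t)$ solve
\begin{equation*}
\bY\by(t)+\boldsymbol\Phi^-(\by(t))=\bd-(R^-(t)+q_u)\be_u .
\end{equation*}
Then $\by(t)$ is continuous, $\by(\lambda_i)=\by$, and $\by(t)\le\bH\bd$.
The strict inequality in Lemma~\ref{lem:slope} gives $F(\lambda_i)<m_i(\lambda_i)=2y_u$.
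Since $F(t)\ge t$, there is $t^\ast>\lambda_i$ with $F(t^\ast)=2y_u(t^\ast)$.

If $u$ reports the line of slope $q_u/t^\ast$, then $\by(t^\ast)$ solves \eqref{eq:Phi} for the new reports, and node $i$ receives the incentive $t^\ast$.
User $u$ delivers the same $q_u$ at a higher price, a contradiction.
Thus each report is linear on $[0,\lambda_{i(u)}+\delta]$, with some slope $a_u>0$.
By \eqref{eq:foc} and Lemma~\ref{lem:slope}, $m_0(\lambda_i)=2y_i$ at every node with users.

\textbf{Step 2: The first-order condition.}
Fix $u$, and replace its report by $at^+$ with $a$ near $a_u$.
At $a=a_u$, the outcome is unchanged.
Let $A_j$ be the sum of the slopes at a node $j$ with users.
For $t$ near $\lambda_j$,
\begin{equation*}
R_j(t)=A_jt,\qquad \sigma_j(t)=A_j\kappa(t)-\varepsilon_j(t),
\end{equation*}
where $\varepsilon_j(t)=\sum_k\alpha_k\mathbb P(t+\xi\ge b_k)$ sums over the devices reported at $j$.
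All these devices have $b_k\ge\lambda_j+\delta$.
Since $g$ is continuous and vanishes outside $(-\delta,\delta)$, the function $\varepsilon_j$ is $C^1$, with $\varepsilon_j(\lambda_j)=\varepsilon_j'(\lambda_j)=0$.
Hence $m_j$ is $C^1$ in $(t,a)$ near $(\lambda_j,a_u)$, and its partial derivatives at that point are $m_0'(\lambda_j)$ and $0$.

Let $\tau_v\coloneqq2/m_0'(\lambda_{i(v)})>0$, and let dots denote derivatives in $a$.
Linearizing $m_j(\lambda_j)=2y_j$ and \eqref{eq:y} gives
\begin{align*}
&\dot\lambda_{i(v)}=\tau_v\dot y_v,\qquad \bY\dot{\by}+\textstyle\sum_v\dot q_v\be_v=0,\\
&\dot q_v=a_v\tau_v\dot y_v\ \ (v\ne u),\qquad \dot q_u=\lambda_{i(u)}+a_u\tau_u\dot y_u .
\end{align*}
This linear system is nonsingular, because $\bY+\sum_v\tau_va_v\be_v\be_v^\top$ is positive definite.
By the implicit function theorem and Proposition~\ref{prop:outcome}, the outcome is $C^1$ in $a$ near $a_u$.

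Let $\tilde\theta_u>0$ be given by \eqref{eq:theta} with the slopes $\tau_va_v$.
Then $\dot y_u=-\tilde\theta_u\dot q_u$, and so $\dot q_u=\lambda_{i(u)}/(1+a_u\tau_u\tilde\theta_u)>0$.
User $u$ can thus reach every curtailment near $q_u$.
As a function of the curtailment, its revenue has derivative $\lambda_{i(u)}-\tau_u\tilde\theta_uq_u$ at $q_u$.
No deviation is profitable, so this number lies between the one-sided derivatives of $c_u$ at $q_u$.
Therefore
\begin{equation*}
q_u=S_u\big(\lambda_{i(u)}-\tau_u\tilde\theta_uq_u\big)\le S_u(y_u).
\end{equation*}
This holds for every $u$, so \eqref{eq:floor} gives $y_z\ge\delta$ in every zone.
Then $m_0(\lambda_i)=2y_i$ yields $\lambda_i=y_i$, so $\tau_v=1$ and $\tilde\theta_u=\theta_u$.
Hence \eqref{eq:system} holds.

\textbf{Step 3: The system has at most one solution.}
Let $\ba\ne\ba'$ be positive solutions, and mark all quantities of $\ba'$ with a prime.
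Put $p_v\coloneqq y_v-\theta_vq_v$, which is positive because $S_v(p_v)=q_v>0$.
Define
\begin{equation*}
\gamma_v\coloneqq\frac{p_v}{q_v}=\frac1{a_v}-\theta_v,\qquad
\eta_v\coloneqq\Big(\frac1{a_v'}-\frac1{a_v}\Big)q_v .
\end{equation*}
Choose $u$ with $|\eta_u|$ maximal, so that $\eta_u\ne0$.

For every $v$, we have $q_v-q_v'=a_v'(y_v-y_v'+\eta_v)$.
Subtracting the two versions of \eqref{eq:y} then gives
\begin{equation*}
\bM_u'(\by-\by')=-(q_u-q_u')\be_u-\sum_{v\ne u}a_v'\eta_v\be_v .
\end{equation*}
Multiply by $\be_u^\top(\bM_u')^{-1}$ and substitute $y_u-y_u'=(q_u-q_u')/a_u'-\eta_u$ to obtain
\begin{equation}
\label{eq:idA}
\Big(\frac1{a_u'}+\theta_u'\Big)(q_u-q_u')=\eta_u-\sum_{v\ne u}P_{uv}'\eta_v .
\end{equation}
Next, $(\bM_u')^{-1}-\bM_u^{-1}=(\bM_u')^{-1}(\bM_u-\bM_u')\bM_u^{-1}$, and $a_v-a_v'=a_va_v'\eta_v/q_v$.
It follows that $\theta_u'-\theta_u=\sum_{v\ne u}P_{uv}'P_{uv}\eta_v/q_v$, and hence
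\begin{equation}
\label{eq:idB}
q_u(\gamma_u'-\gamma_u)=\eta_u-\sum_{v\ne u}P_{uv}'\,\frac{P_{uv}q_u}{q_v}\,\eta_v .
\end{equation}
By Parts 2 and 3 of Lemma~\ref{lem:network}, the sums in \eqref{eq:idA} and \eqref{eq:idB} are both smaller than $|\eta_u|$ in absolute value.
So $q_u-q_u'$ and $\gamma_u'-\gamma_u$ are nonzero and have the same sign.
However, $q_u>q_u'$ implies $p_u>p_u'$, and then $\gamma_u\ge\gamma_u'$ by Lemma~\ref{lem:concave}.
Likewise, $q_u<q_u'$ implies $\gamma_u\le\gamma_u'$.
Both cases are contradictory.

\textbf{Step 4: The system has a solution.}
For $\ba\in\prod_u[0,L_u]$, let $\tilde q_u$ maximize the strongly concave function
\begin{equation}
\label{eq:J}
J_u(q)\coloneqq(y_u^0-\theta_uq)q-c_u(q).
\end{equation}
The maximizer is continuous in $\ba$ and is characterized by $\tilde q_u=S_u(y_u^0-2\theta_u\tilde q_u)$.
Since $y_u^0>0$, both $\tilde q_u$ and $y_u^0-2\theta_u\tilde q_u$ are positive.
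By Lemma~\ref{lem:concave},
\begin{equation*}
\tilde a_u\coloneqq\frac{\tilde q_u}{y_u^0-\theta_u\tilde q_u}\in(0,L_u].
\end{equation*}
Brouwer's theorem gives a fixed point of $\ba\mapsto\tilde{\ba}$.
At this point, Part~1 of Lemma~\ref{lem:network} gives $q_u=a_uy_u^0/(1+a_u\theta_u)=\tilde q_u$.
Thus $y_u-\theta_uq_u=y_u^0-2\theta_u\tilde q_u$, and \eqref{eq:sysb} follows.

\textbf{Step 5: No deviation is profitable.}
Let $\ba$ solve \eqref{eq:system}, and let each user $v$ report $a_vt^+$.
Since $q_v\le S_v(y_v)$, \eqref{eq:floor} gives $y_z\ge\delta$ for all $z$.
Hence the incentives are $\lambda_i=y_i$, and user $u$ earns $J_u(q_u)=\max J_u\ge0$.
Lemma~\ref{lem:concave} also gives $a_v\le S_v(y_v)/y_v\le S_v(\delta)/\delta$.

The zero report earns $0$.
Let $u$ switch to any other curve. Mark the new outcome with hats, and put $t\coloneqq\hat\lambda_{i(u)}\le\hat y_u$.
In a zone $z\ne z(u)$, the inequality $\hat y_z<\delta$ would give $\hat q_v\le a_v\delta\le S_v(\delta)$ for all its users, contradicting \eqref{eq:floor}.
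So $\hat q_v=a_v\hat y_v$ in these zones.
In zone $z(u)$, we have $m_0(t)\le2\hat y_u$ by Lemma~\ref{lem:slope}, while every other node $j$ with users has $m_0(\hat\lambda_j)=2\hat y_u$.
So $\hat q_v\ge a_vt$ for the other users of this zone.
With $\bar a$ the sum of their slopes, \eqref{eq:y} yields
\begin{equation*}
\bM_u\hat{\by}\le\bd-\hat q_u\be_u+\bar a(\hat y_u-t)\be_u .
\end{equation*}
Multiplying by $(\bw^u)^\top$ gives
\begin{equation*}
\hat y_u\le y_u^0-\theta_u\hat q_u+\theta_u\bar a(\hat y_u-t).
\end{equation*}
Since $\theta_u\bar a\le\sum_{v\ne u}P_{uv}<1$, we get $t\le y_u^0-\theta_u\hat q_u$.
The new payoff is therefore at most $J_u(\hat q_u)\le J_u(q_u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guarantee}}
\begin{proof}
Consider the solution of \eqref{eq:system}, with $p_u=y_u-\theta_uq_u>0$.
Let
\begin{equation*}
\Pi\coloneqq\by^\top\bQ,\quad h\coloneqq\bQ^\top\bH\bQ,\quad \ell\coloneqq\sum_u\theta_uq_u^2 .
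\end{equation*}
Since $\bM_u\succeq\bY$, we have $\theta_u\le\be_u^\top\bH\be_u$.
As $\bH$ has positive entries, this gives $\ell\le h$.
From $\bH\bd=\by+\bH\bQ$, we get $V(\bQ)=2\Pi+h$.
The payments total $\Pi$.
By Lemma~\ref{lem:concave}, the discomfort totals at most $\frac12\sum_up_uq_u=\frac12(\Pi-\ell)$.
Hence
\begin{equation}
\label{eq:eqvalues}
\Gamma=\Pi+h,\qquad W\ge\tfrac32\Pi+h+\tfrac12\ell .
\end{equation}

\textbf{Constructing Dual Prices:}
Let $\bD$ be the entrywise maximum of the vectors $q_u\bw^u$ over all users, and put $\bs\coloneqq\by-\bD$.
Part~3 of Lemma~\ref{lem:network} gives $\bD\le\by$, and $D_u\ge\theta_uq_u$ by definition.
Thus $0\le s_u\le p_u$, and Lemma~\ref{lem:concave} yields
\begin{equation}
\label{eq:pibound}
\pi_u(2s_u)\le2s_uS_u(s_u)\le2s_uq_u .
\end{equation}

Let $\mathcal E(\bx)\coloneqq\bx^\top\bY\bx$.
The off-diagonal entries of $\bY$ are nonpositive, so $\mathcal E(|\bx|)\le\mathcal E(\bx)$.
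Write $\vee$ and $\wedge$ for the entrywise maximum and minimum.
The parallelogram law gives
\begin{align*}
&2\mathcal E(\bx\vee\bx')+2\mathcal E(\bx\wedge\bx')\\
&\quad=\mathcal E(\bx+\bx')+\mathcal E(|\bx-\bx'|)\le2\mathcal E(\bx)+2\mathcal E(\bx').
\end{align*}
So $\mathcal E$ is subadditive under maxima.
Since $\mathcal E(\bw^u)\le(\bw^u)^\top\bM_u\bw^u=\theta_u$, we obtain
\begin{equation}
\label{eq:energy}
\mathcal E(\bD)\le\sum_uq_u^2\,\mathcal E(\bw^u)\le\ell .
\end{equation}

\textbf{Bounding the First Best:}
For every zonal vector $\bX$,
\begin{align*}
V(\bX)-2\bs^\top\bX&=2(\bH\bQ+\bD)^\top\bX-\bX^\top\bH\bX\\
&\le\mathcal E(\bH\bQ+\bD)\\
&=h+2\bD^\top\bQ+\mathcal E(\bD).
\end{align*}
By \eqref{eq:pibound}, every curtailment $q$ of user $u$ satisfies $2s_uq-c_u(q)\le2s_uq_u$.
These upper bounds sum to $2\Pi-2\bD^\top\bQ$.
Adding the two estimates and using \eqref{eq:energy} gives
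\begin{equation*}
W^\star\le2\Pi+h+\ell .
\end{equation*}
Together with \eqref{eq:eqvalues}, this shows
\begin{equation*}
2\Gamma-W^\star\ge h-\ell\ge0,\qquad 4W-3W^\star\ge h-\ell\ge0 .
\end{equation*}
Tightness was shown in Section~\ref{subsec:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:protocol}}
\begin{proof}
\textbf{A Protocol Attaining $3/4$:}
Users report their devices.
The SO chooses the curtailments that maximize $\frac14V(\bQ)-\sum_uc_u(q_u)$ for the reported discomforts.
Let $\Omega$ be the maximum, and let $\Omega_{-u}$ be the maximum without user $u$.
The SO pays $T_u\coloneqq c_u(q_u)+\Omega-\Omega_{-u}$.
Up to a term independent of its report, each user's payoff is the objective evaluated with its own true discomfort.
Truthful reporting is therefore dominant, and it yields the payoff $\Omega-\Omega_{-u}\ge0$.

Let $\by=\bH(\bd-\bQ)$.
Dropping $u$ and keeping the other curtailments gives a lower bound on $\Omega_{-u}$, so
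\begin{equation*}
4T_u\le V(\bQ)-V(\bQ-q_u\be_u)=2y_uq_u+q_u^2\,\be_u^\top\bH\be_u .
\end{equation*}
The right sides sum to at most $2\by^\top\bQ+\bQ^\top\bH\bQ=V(\bQ)$.
Thus $\Gamma\ge\frac34V(\bQ)$.

Optimality gives $q_u=S_u(y_u/2)$. We claim that
\begin{equation}
\label{eq:quarter}
(2y_u-t)S_u(t)\le2y_uq_u\qquad\text{for all }t\ge0 .
\end{equation}
This is immediate if $y_u\le0$, if $t\le y_u/2$, or if $t\ge2y_u$.
In the remaining case, $S_u(t)\le2tq_u/y_u$ by Lemma~\ref{lem:concave}, and $(2y_u-t)t\le y_u^2$.
Now let $\bX$ be the truthful zonal response to any $\bl\in\Lambda$.
Concavity gives $V(\bX)\le V(\bQ)+2\by^\top(\bX-\bQ)$.
Subtracting the payments and applying \eqref{eq:quarter} to each user shows that $\Gamma^\star\le V(\bQ)$.
Hence $\Gamma\ge\frac34\Gamma^\star$.

\textbf{Impossibility Against $W^\star$:}
Take one zone with $\rho=d=1$ and one user.
A protocol is then a menu of pairs $(q,T)$ of curtailment and payment, containing $(0,0)$, from which the user picks a best pair.
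Under either guarantee in the theorem, $\Gamma\ge0$, so every chosen pair has $T\le V(q)\le2q$.

Let $(q(\alpha),T(\alpha))$ be the choice of the user with $S(t)=\min\{\alpha t^+,1\}$.
Its payoff is $U(\alpha)=T-q^2/(2\alpha)\ge0$.
Put $x\coloneqq q/\alpha$ and $f\coloneqq U/\alpha$.
Then $0\le f\le2x-x^2/2$, so $x\in[0,4]$ and $f\in[0,2]$.
The function $U$ is a finite supremum of affine functions of $1/\alpha$.
It is thus locally Lipschitz, with $U'=x^2/2$ almost everywhere.
Consequently,
\begin{equation*}
\frac{\mathrm df}{\mathrm d\ln\alpha}=\frac{x^2}2-f\quad\text{almost everywhere}.
\end{equation*}
Let $\langle\cdot\rangle$ denote the average over $\ln\alpha\in[-2K,-K]$, put $\bar x\coloneqq\langle x\rangle$, and let $K\to\infty$.
Since $f$ is bounded, $\langle f\rangle=\frac12\langle x^2\rangle+o(1)$.
As $T/\alpha=f+x^2/2$, Jensen's inequality gives
\begin{equation}
\label{eq:avg}
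\langle T/\alpha\rangle\ge\bar x^2-o(1),\quad
\langle\Gamma/\alpha\rangle\le2\bar x-\bar x^2+o(1).
\end{equation}
For this user, $W^\star=2\alpha/(1+2\alpha)$ and $\Gamma^\star=\alpha/(1+\alpha)$.
Since $2\bar x-\bar x^2\le1$, the guarantee $\Gamma\ge\beta W^\star$ requires $\beta\le\frac12$.

\textbf{Impossibility Against $\Gamma^\star$:}
Suppose that $\Gamma\ge\beta\Gamma^\star$ is guaranteed, with $\frac34<\beta<1$.
Fix a pair $(q,T)$ of the menu with $0<q\le1$.
Consider the user with $S(t)=\min\{\alpha't^+,q\}$, and let $\alpha'\to\infty$.
This user delivers at most $q$ and is paid at least $T-q^2/(2\alpha')$.
Since $V$ is increasing on $[0,1]$, we have $\Gamma\le V(q)-T+o(1)$, whereas $\Gamma^\star\ge V(q)-q^2/\alpha'$.
Hence
\begin{equation*}
T\le(1-\beta)V(q)\le2(1-\beta)q .
\end{equation*}
This also holds for chosen pairs with $q=0$.
Applying it to $(q(\alpha),T(\alpha))$, the first bound in \eqref{eq:avg} gives $\bar x\le2(1-\beta)+o(1)$.
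The function $2x-x^2$ is increasing on $[0,1]$, so the second bound gives $\beta\le4\beta(1-\beta)$.
Thus $\beta\le\frac34$, a contradiction.
\end{proof}

\end{document}
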